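# Data-driven Self-triggered Control of Marginally Stable Systems with Nearly $\sqrt T$ Transmissions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A self-triggered controller keeps its sensor asleep for as long as it can rely on a predicted trajectory. Existing data-driven designs give sufficient triggering conditions, but do not determine how many samples an unknown system requires. This paper finds the growth exponent of that number. We consider discrete-time linear systems with poles in the closed unit disk, known bounds on order and coefficients, bounded inputs, no process noise, and worst-case measurement noise of size $\varepsilon$.

For every $\kappa>0$, we construct a self-triggered predictor that has error at most $K\varepsilon$ at all times and takes $O(T^{1/2+\kappa})$ samples in the first $T$ steps, whatever the input. The factor $K$ depends only on $\kappa$, the order bound, and the number of inputs. No offline data, persistence of excitation, or stability margin is needed. Hence every strictly causal controller with bounded inputs that tolerates noise $K\varepsilon$ can be run with a vanishing transmission rate.

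Conversely, for fixed $K$ with $K\varepsilon\le 1/40$, every deterministic scheme that predicts or tracks to within $K\varepsilon$ needs $\Omega(\sqrt T)$ samples in the worst case over stable third-order plants, even after a noisy offline experiment of length $T$. The constants are large, and computational efficiency is not claimed.

## I. Introduction

Data-driven control replaces a plant model by measured trajectories. The Fundamental Lemma [1] justifies this for linear systems, and it has led to predictive controllers with robustness guarantees [2]. When the loop is closed over a network, the measurements themselves are costly.

Two remedies are well established [3]. An event-triggered sensor watches the output and transmits when a condition is violated. A self-triggered controller computes the next sampling time in advance, so that the sensor can be switched off [4]. Data-driven versions of both are available [5], [6].

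Liu, Sun, Wang, Bullo, and Chen [7] proposed to base the triggering decision on a trajectory predicted from data. Their scheme uses noise-free, persistently exciting offline data. Its inter-triggering times are capped by the prediction horizon, so the number of transmissions grows linearly with time.

This leaves a basic question. If all data are noisy, how often must the sensor wake up for the predicted trajectory to remain accurate at every instant? The sampler cannot select a convenient experiment, because the input belongs to the control task. Nor can it wait for a prediction error, because a sleeping sensor sees none. It must recognize from the input alone when an undetected mode could become significant.

We answer this question, up to an arbitrarily small loss in the exponent, for systems with no pole outside the unit circle. We call these systems marginally stable, allowing both strictly stable poles and Jordan blocks on the circle. With an exponentially unstable mode, a sublinear number of samples is impossible (Section V-B). Under the bounds on order, coefficients, inputs, and noise stated in Section II, the contributions are as follows.

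- **c1)** A deterministic self-triggering mechanism keeps the prediction error within a constant multiple of the noise level, using $O(T^{1/2+\kappa})$ samples for every admissible input (Theorem 1).
- **c2)** Any controller can be driven by these predictions. It keeps the guarantees that it has under sampling at every step with the enlarged noise level (Corollary 1).
- **c3)** For small noise, $\Omega(\sqrt T)$ samples are necessary for prediction and for tracking (Theorem 2). The tracking problem in this bound can be solved with $O(T^{1/2+\kappa})$ samples when the tolerance is a large enough multiple of the noise level (Section V-A).

*Notation:* Logarithms are natural, and $[t_1,t_2]$ is an interval of integers. A sequence $(v_t)_{t\ge0}$ is identified with the formal power series $\sum_t v_tw^t$, where $w$ is the unit delay. Products are therefore causal convolutions. We write $\|v\|_1=\sum_t|v_t|$. The letter $c$ denotes constants that may change between occurrences, and their dependence is stated in each result.

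## II. Preliminaries and Problem Formulation

### A. Networked control systems

The plant is

$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t,\qquad t\ge0, \tag{1}$$

with $u_t\in\mathbb R^m$ and any number of outputs. At sampling times $t_0<t_1<\cdots$, the controller receives $\zeta_{t_\ell}=y_{t_\ell}+n_{t_\ell}$. Nothing is measured at other times. As in [7], the channel from the controller to the actuator is ideal.

**Assumption 1** (*Unknown system*). The matrices in (1) and the state $x_0$ are unknown. The state dimension is at most a known integer $n\ge1$, and all eigenvalues of $A$ lie in the closed unit disk.

**Assumption 2** (*Bounded inputs and noise*). Inputs are *admissible*, meaning that $\|u_t\|_\infty\le1$. The noise is arbitrary subject to $\|n_t\|_\infty\le\varepsilon$, where $\varepsilon>0$ is known.

A *controller* is any given sequence of maps $\psi_t$ with values in $[-1,1]^m$. It may be nonlinear, and it may contain a reference signal or offline data. We drive it by predicted outputs:

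$$u_t=\psi_t(\hat y_0,\dots,\hat y_{t-1}). \tag{2}$$

The problem is to generate $\hat y_t$, and to compute $t_{\ell+1}$ at time $t_\ell$, so that

$$\|\hat y_t-y_t\|_\infty\le K\varepsilon\qquad\text{for all }t\ge0 \tag{3}$$

holds with as few samples as possible.

### B. Input-output models

We represent the initial state by one extra input channel carrying a unit pulse at time zero. Let $\bar u$ denote the extended input, which has $m+1$ components.

**Definition 1** (*Model class*). A model $\theta\in\mathcal M(n,M)$ consists of numbers $\lambda_1,\dots,\lambda_n$ in the closed unit disk and a row $b$ of $m+1$ polynomials. The polynomials have degree at most $n$ and complex coefficients of modulus at most $M$. The response of $\theta$ is

$$\frac{b\,\bar u}{a},\qquad a(w)=\prod_{i=1}^n(1-\lambda_iw).$$

Equation (1) gives $y=C(I-wA)^{-1}(x_0+wBu)+Du$. By Cramer's rule, each output component is the response of such a model, with $a=\det(I-wA)$ and some finite $M$.

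**Assumption 3** (*Coefficient bound*). A number $M$ is known such that each output component is the response of a model in $\mathcal M(n,M)$.

*Remark 1.* Controllability and observability are not assumed. The bound $M$ may be crude, since it affects the number of samples only through a power of $\log(2+M/\varepsilon)$.

We will repeatedly use the following fact. If $|\mu_i|\le1$, then

$$\text{the first $T$ coefficients of }\ \prod_{i=1}^k(1-\mu_iw)^{-1}\ \text{ have total modulus at most }T^k. \tag{4}$$

## III. Data-driven Self-triggered Control

We first work on a window $[0,T-1]$ with $T\ge2$. Windows of doubling length are joined at the end of the section.

### A. Trajectory prediction

For each output component, store a model in $\mathcal M(n,M)$ whose response is within $\varepsilon$ of all samples received so far in the window. Such a model exists, because the true one qualifies. Replace the stored model only when a sample arrives, and let $\hat y_t$ be the real part of its response at time $t$. This is ordinary set-membership prediction [8]. The difficulty lies in choosing the sampling times.

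Set

$$d=2n,\quad R=\max\{2,\,2^{n-1}M/\varepsilon\},\quad Q=(m+1)(d+1),\quad \Lambda=\log(RT).$$

We have $b/a-b'/a'=(ba'-b'a)/(aa')$ and $\|a\|_1,\|a'\|_1\le2^n$. Hence the difference between the true and stored responses, divided by $4\varepsilon$, is the response $e$ of a model in $\mathcal M(d,R)$. It satisfies $|e_s|\le1/2$ at all sampling times so far.

It therefore suffices to construct a sampling set $\mathcal T$ such that every response $e$ from $\mathcal M(d,R)$ obeys

$$|e_s|\le\tfrac12\ \text{ for all }s\in\mathcal T\cap[0,t]\quad\Longrightarrow\quad |e_t|\le K/4. \tag{5}$$

The first lemma reduces this task to finitely many models. Below, $e^\theta$ is the response of $\theta\in\mathcal M(d,R)$.

**Lemma 1.** There is a finite set $\mathcal E\subset\mathcal M(d,R)$, containing a model with $b=0$, with the following properties. First, $\log|\mathcal E|\le c(d,m)\Lambda$. Second, every $\theta\in\mathcal M(d,R)$ has a neighbor $\theta'\in\mathcal E$ such that $|e_t^\theta-e_t^{\theta'}|\le1/2$ for all $t<T$ and all admissible inputs.

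*Proof.* The parameters range over a product of $d+Q$ disks, which is convex. The coefficients of $b\bar u$ have modulus at most $QR$. By (4), the derivative of $e_t^\theta$ with respect to a coefficient of $b$ has modulus at most $T^d$. The derivative with respect to $\lambda_i$ has modulus at most $QRT^{d+1}$. Take in each disk a net of mesh $[2(d+Q)QRT^{d+1}]^{-1}$ that contains zero, and form the product of these nets. ∎

Let $q\ge2$ be an even integer. For a sequence $v$, put $Z_t(v)=1+\sum_{s=0}^t|v_s|^q$. Define the *sensitivity* of time $t$ by

$$\sigma_t=\max_{\theta\in\mathcal E}\frac{|e_t^\theta|^q}{Z_t(e^\theta)}. \tag{6}$$

This number depends only on $u_0,\dots,u_t$. It is large when some possible prediction error is large relative to its own past. Online sensitivities are a standard tool for linear families [9], [10].

Our aim is to bound $\sum_t\sigma_t$. For a fixed denominator, the usual determinant argument [9] applies after taking a tensor power.

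**Lemma 2.** Fix $p=\prod_{i=1}^d(1-\mu_iw)$ with $|\mu_i|\le1$. Let $\sigma_t^p$ be the supremum of $|v_t|^q/Z_t(v)$ over the responses $v$ of models in $\mathcal M(d,R)$ with denominator $p$. For every admissible input,

$$\sum_{t<T}\sigma_t^p\le c(d,m)^q\,\Lambda.$$

*Proof.* Write $v_t=\vartheta^*\phi_t$, where $\vartheta\in\mathbb C^Q$ lists the conjugated coefficients of $b$. The vector $\phi_t$ depends only on $p$ and the input. We have $\|\vartheta\|_2^2\le QR^2$ and, by (4), $\|\phi_t\|_2^2\le QT^{2d}$.

Put $\Theta=\vartheta^{\otimes q/2}$, $\Phi_t=\phi_t^{\otimes q/2}$, and

$$V_t=(QR^2)^{-q/2}I+\sum_{s=0}^t\Phi_s\Phi_s^*,\qquad t\ge-1.$$

Then $|v_t|^q=|\Theta^*\Phi_t|^2$ and $\Theta^*V_t\Theta\le Z_t(v)$. The Cauchy–Schwarz inequality gives

$$\sigma_t^p\le\Phi_t^*V_t^{-1}\Phi_t=1-\frac{\det V_{t-1}}{\det V_t}\le\log\frac{\det V_t}{\det V_{t-1}}.$$

The sum telescopes to at most $Q^{q/2}\log\big(1+T(QRT^d)^q\big)\le c^q\Lambda$. ∎

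### B. Unknown poles

Over a memory of $\sqrt T$ steps, a pole has about $\sqrt T$ distinguishable frequencies. Applying Lemma 2 to every combination of $d$ such poles would cost a factor $T^{d/2}$. The next lemma avoids this loss. It splits a response into pieces, each of which depends on the poles near a single frequency only.

For a power series $G$, define

$$\|G\|=\|G\|_1+\sup_{k\ge0}k|G_k|.$$

Then $|G_k|\le\|G\|/(k+1)$. The norm is submultiplicative, as follows by writing $k=l+(k-l)$ in the convolution sum. For $|\mu|<1$, the inequality $k|\mu|^{k-1}\le(1-|\mu|)^{-1}$ yields

$$\Big\|\frac1{1-\mu w}\Big\|\le\frac2{1-|\mu|},\qquad \Big\|\frac{1-\lambda w}{1-\mu w}\Big\|\le1+\frac{2|\lambda-\mu|}{1-|\mu|}. \tag{7}$$

**Lemma 3.** Let $J\ge1$ and $\Gamma\ge2$ be integers. There is a set $\mathcal D$ of at most $(10\Gamma^4)^d\,\Gamma^J$ polynomials $\prod_{i=1}^d(1-\hat\mu_iw)$, with $|\hat\mu_i|<1$, that has the following property. For every $a=\prod_{i=1}^d(1-\lambda_iw)$ with $|\lambda_i|\le1$, there is an identity

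$$1=G^{0}+\sum_{\nu=1}^{dJ}G^\nu F^\nu,\qquad F^\nu=\gamma_\nu\frac a{p_\nu},\quad p_\nu\in\mathcal D,\quad|\gamma_\nu|\le1, \tag{8}$$

in which

$$\|G^0\|,\ \|G^\nu\|,\ \|F^\nu\|\le c,\qquad \sup_k|G^0_k|\le c\,\Gamma^{-J}.$$

The constant $c$ depends only on $d$ and $J$.

*Proof.* Call a series *bounded* if its norm is at most a constant depending only on $d$ and $J$. For $j\in[0,J]$, set

$$H_j=\Gamma^j,\qquad r_j=1-\frac1{H_j},\qquad L_j(\lambda)=\frac{1-r_j}{1-r_j\lambda w}.$$

For $|\lambda|\le1$, we have $\|L_j(\lambda)\|\le2$, and the coefficients of $L_j(\lambda)$ have modulus at most $1/H_j$. Moreover,

$$L_0(\lambda)=1,\qquad 1-L_j(\lambda)=r_j\frac{1-\lambda w}{1-r_j\lambda w}. \tag{9}$$

*Part a: Splitting by time scale.* Define

$$\Pi_j=\prod_{i=1}^d\big(1-L_j(\lambda_i)^{3d}\big),\qquad U_j=\prod_{l=0}^j(1-\Pi_l).$$

These series are bounded. Since $U_0=1$ and $U_j-U_{j+1}=U_j\Pi_{j+1}$,

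$$1=U_J+\sum_{j=0}^{J-1}U_j\Pi_{j+1}. \tag{10}$$

The last factor of $U_j$ can be expanded as

$$1-\Pi_j=\sum_{i=1}^dL_j(\lambda_i)^{3d}\prod_{i'<i}\big(1-L_j(\lambda_{i'})^{3d}\big). \tag{11}$$

Take $G^0=U_J$. By (11), it is a sum of $d$ bounded multiples of the series $L_J(\lambda_i)$. Its coefficients therefore have modulus at most $c/H_J$.

Now consider $j<J$. The series $1-L_{j+1}(\lambda_i)^{3d}$ is a bounded multiple of $1-L_{j+1}(\lambda_i)$. By (9) and (11), the sum in (10) consists of $dJ$ bounded multiples of series of the form

$$L_j(\lambda)^{3d}\prod_{i=1}^d\frac{1-\lambda_iw}{1-\mu_iw},\qquad \lambda\in\{\lambda_1,\dots,\lambda_d\},\quad\mu_i=r_{j+1}\lambda_i. \tag{12}$$

It remains to factor each of these.

*Part b: Rounding the center frequency.* Choose an $H_j$-th root of unity $\xi$ with $|\lambda-\xi|\le1-|\lambda|+\pi/H_j$. Since $1-r_j|\lambda|\ge\max\{1-|\lambda|,\,1/H_j\}$, inequality (7) shows that

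$$\frac{L_j(\lambda)}{L_j(\xi)}=\frac{1-r_j\xi w}{1-r_j\lambda w}$$

has norm at most $3+2\pi$. We may thus replace $L_j(\lambda)$ in (12) by $L=L_j(\xi)$. Put $\chi=r_j\xi$.

For each pair $(j,\xi)$, fix in advance a maximal $1/H_{j+1}$-separated subset $\mathcal N_{j,\xi}$ of

$$\{\mu:\ |\mu|\le r_{j+1},\ |\mu-\chi|\le\Gamma/H_j\}.$$

Comparing areas gives $|\mathcal N_{j,\xi}|\le(2\Gamma^2+1)^2\le9\Gamma^4$.

*Part c: Treating each pole.* We claim that, for every $i$,

$$L^3\frac{1-\lambda_iw}{1-\mu_iw}=G^{(i)}F^{(i)},\qquad F^{(i)}=\gamma^{(i)}\frac{1-\lambda_iw}{1-\hat\mu_iw}, \tag{13}$$

with bounded factors, $|\gamma^{(i)}|\le1$, and $\hat\mu_i\in\mathcal N_{j,\xi}\cup\{\chi\}$. Let $\Delta=|\mu_i-\chi|$, and note that $|\lambda_i-\mu_i|\le1/H_{j+1}$.

If $\Delta\le\Gamma/H_j$, choose $\hat\mu_i\in\mathcal N_{j,\xi}$ within $1/H_{j+1}$ of $\mu_i$. Set

$$\gamma^{(i)}=1,\qquad G^{(i)}=L^3\frac{1-\hat\mu_iw}{1-\mu_iw}.$$

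Then (7) gives $\|F^{(i)}\|\le5$ and $\|G^{(i)}\|\le24$.

If $\Delta>\Gamma/H_j$, set

$$\hat\mu_i=\chi,\qquad\gamma^{(i)}=\frac1{H_j\Delta},\qquad G^{(i)}=\frac{\Delta L^2}{1-\mu_iw}.$$

Since $|\lambda_i-\chi|\le2\Delta$, inequality (7) gives $\|F^{(i)}\|\le5$. To bound $G^{(i)}$, let $X=(1-\mu_iw)^{-1}$ and $Y=(1-\chi w)^{-1}$. Then

$$\|X\|\le2H_{j+1},\qquad\|Y\|\le2H_j,\qquad(\mu_i-\chi)XY=\mu_iX-\chi Y.$$

Using the last identity twice, we obtain

$$\|XY\|\le\frac{4H_{j+1}}\Delta\le4H_j^2,\qquad\Delta\|XY^2\|\le\|XY\|+\|Y\|^2\le8H_j^2.$$

Hence $G^{(i)}=\Delta XY^2/H_j^2$ has norm at most $8$. This proves (13).

Multiplying (13) over $i$ yields the factors required in (8). Let $\mathcal D$ contain all products $\prod_i(1-\hat\mu_iw)$ whose $d$ parameters belong to one set $\mathcal N_{j,\xi}\cup\{r_j\xi\}$. There are $\sum_{j<J}H_j\le\Gamma^J$ pairs $(j,\xi)$, and each contributes at most $(10\Gamma^4)^d$ polynomials. ∎

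**Lemma 4.** For every $J\ge1$ there is $c_0=c_0(d,m,J)\ge2$ such that, for all $T,R\ge2$, all even $q\ge2$, and all admissible inputs,

$$\sum_{t<T}\sigma_t\le c_0^q\,T^{1/2+2d/J}\Lambda^2. \tag{14}$$

*Proof.* Apply Lemma 3 with $\Gamma=\lceil T^{1/(2J)}\rceil$. Then $\Gamma^J\ge\sqrt T$ and $|\mathcal D|\le c\,T^{1/2+2d/J}$. In this proof, constants depend only on $d$, $m$, and $J$.

Let $e=b\bar u/a$ be a response from $\mathcal M(d,R)$. By (8),

$$e=G^0e+\sum_{\nu=1}^{dJ}G^\nu v^\nu,\qquad v^\nu=F^\nu e=\frac{\gamma_\nu b\,\bar u}{p_\nu}.$$

Each $v^\nu$ belongs to the family in Lemma 2 with denominator $p_\nu$. Causality and Young's convolution inequality give $Z_s(v^\nu)\le c^qZ_s(e)$. Therefore

$$|v_s^\nu|^q\le c^q\,\sigma_s^{p_\nu}Z_t(e)\qquad\text{for }s\le t.$$

For any series $G$ and $v$, Hölder's inequality gives

$$|(Gv)_t|^q\le\|G\|_1^{q-1}\sum_{s\le t}|G_{t-s}|\,|v_s|^q.$$

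Apply this to each of the $dJ+1$ terms, using $|G_k^0|\le c/\sqrt T$ and $|G_k^\nu|\le c/(k+1)$. The result is

$$\frac{|e_t|^q}{Z_t(e)}\le c^q\Bigg(\frac1{\sqrt T}+\sum_{p\in\mathcal D}\sum_{s\le t}\frac{\sigma_s^p}{t-s+1}\Bigg).$$

The right-hand side does not depend on the model, so it bounds $\sigma_t$. Summing over $t$ and applying Lemma 2 gives

$$\sum_{t<T}\sigma_t\le c^q\big(\sqrt T+|\mathcal D|(1+\log T)\Lambda\big),$$

which implies (14). ∎

### C. Self-triggering mechanism

Given $\kappa>0$, take $J=\lceil8d/\kappa\rceil$ and the corresponding constant $c_0$. Let $q$ be the smallest positive even integer with $q\ge\kappa\log T/(4\log c_0)$. Lemma 4 and the inequality $2T+2\le T^3$ give

$$\sum_{t<T}\sigma_t\le c_0^2\,T^{(1+\kappa)/2}\Lambda^2,\qquad(2T+2)^{1/q}\le c_0^{12/\kappa}. \tag{15}$$

We convert sensitivities into sampling decisions by multiplicative weights, in the manner of online set cover [11]. Define

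$$\beta=2\log\big(|\mathcal E|(T+1)^2\big),\qquad\rho_t=\min\{1,\beta\sigma_t\},\qquad P_t=1+\sum_{s=0}^t\rho_s,$$

and let $\mathcal A_t=\{\theta\in\mathcal E:|e_t^\theta|>1\}$. Every model in $\mathcal E$ starts with weight one, and $W(\cdot)$ denotes the current total weight of a subset. Time $t$ belongs to $\mathcal T$ if and only if

$$\rho_t=1\qquad\text{or}\qquad W(\mathcal A_t)\ge W(\mathcal E)/P_t. \tag{16}$$

If $t\in\mathcal T$, the weights in $\mathcal A_t$ are set to zero. Otherwise they are multiplied by $\exp(\rho_t)$. This rule uses only $u_0,\dots,u_t$.

**Lemma 5.** For every admissible input, rule (16) satisfies (5) with $K=4c_0^{12/\kappa}+2$. Moreover, $0\in\mathcal T$ and

$$|\mathcal T|\le c(n,m,\kappa)\,T^{(1+\kappa)/2}\Lambda^4.$$

*Proof.* *Part a: Number of samples.* At a time outside $\mathcal T$, the total weight grows by a factor of at most

$$1+\frac{\exp(\rho_t)-1}{P_t}\le\exp(2\rho_t/P_t).$$

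With $P_{-1}=1$, we have $\rho_t/P_t\le\log(P_t/P_{t-1})$. The product of all growth factors is thus at most $(T+1)^2$. Consequently, $W(\mathcal E)\le\exp(\beta/2)$ at all times.

Let $P=P_{T-1}$. The first condition in (16) holds at most $P$ times. Whenever the second holds, the total weight is multiplied by at most $\exp(-1/P)$. The zero model retains weight one, so this happens at most $P\beta/2$ times. Hence

$$|\mathcal T|\le(1+\beta/2)\Big(1+\beta\sum_{t<T}\sigma_t\Big).$$

Lemma 1 gives $\beta\le c\Lambda$, and the stated bound follows from (15).

Since $R\ge2$, some model has $e_0=2$. Its neighbor in $\mathcal E$ shows that $\sigma_0>1/2$. As $\beta>2$, it follows that $0\in\mathcal T$.

*Part b: Prediction error.* Suppose a model satisfies the hypothesis of (5), and let $e$ be the response of its neighbor in $\mathcal E$. Then $|e_s|\le1$ on $\mathcal T\cap[0,t]$. The set $I=\{s\le t:|e_s|>1\}$ is therefore disjoint from $\mathcal T$, and $\rho_s=\beta\sigma_s$ on $I$.

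After time $t$, the neighbor has weight $\exp(\beta\sum_{s\in I}\sigma_s)$. This is at most $\exp(\beta/2)$, so $\sum_{s\in I}\sigma_s\le1/2$. By (6),

$$Z_t(e)\le1+T+\sum_{s\in I}\sigma_sZ_s(e)\le1+T+\tfrac12Z_t(e).$$

Thus $|e_t|\le(2T+2)^{1/q}\le c_0^{12/\kappa}$. Adding the approximation error $1/2$ proves (5). ∎

Algorithm 1 combines the predictor and the triggering rule on an infinite horizon.

> **Algorithm 1** Data-driven self-triggered control.
>
> 1. **Input:** $n$, $m$, $M$, $\varepsilon$, $\kappa$, and a controller $(\psi_t)$.
> 2. For $k=1,2,\dots$, start a window of length $T_k=2^k$ at time $2^k-2$. Construct $\mathcal E$, $q$, and $\beta$ with $(T,M)$ replaced by $(T_k,M_k)$, where $M_k=2^{n+1}(m+1)(n+1)MT_k^n$. Reset the clock, weights, and stored samples of the predictor and the triggering rule. Do not reset the controller.
> 3. At each time $t$, apply $u_t$ from (2), test (16), and update the weights.
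> 4. If (16) holds, sample the output and refit the stored models. In either case, compute $\hat y_t$.
> 5. After each sample, run steps 2–4 ahead without the plant until (16) next holds. Send that time to the sensor.

**Theorem 1.** For all $n,m\ge1$ and $\kappa>0$, there are constants $K$ and $c$, depending only on $(n,m,\kappa)$, with the following property. Under Assumptions 1–3, Algorithm 1 is self-triggered and satisfies (3) for every controller and every noise sequence. For every $T\ge1$, the number of samples in $[0,T-1]$ is at most

$$c\,T^{1/2+\kappa}\log^4(2+M/\varepsilon). \tag{17}$$

*Proof.* Consider one output component, and write its model as $ay=b_uu+f$, where $f$ is the polynomial on the pulse channel. Let $u'$ and $y'$ be the signals shifted to start at $s=2^k-2$.

The series $f'=ay'-b_uu'$ has degree at most $n$. Its coefficients are

$$f'_t=f_{s+t}-\sum_{i=t+1}^n\big(a_iy_{s+t-i}-b_{u,i}u_{s+t-i}\big),\qquad t\in[0,n],$$

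where signals vanish at negative times. By (4), $|y_t|\le(m+1)(n+1)MT_k^n$ for $t<s$. Hence $|f'_t|\le M_k$, and Assumption 3 holds on window $k$ with bound $M_k$.

Lemma 5 applies to every admissible input sequence, including the one produced in closed loop. Its constant $K$ does not depend on the window, so (3) follows.

No measurement enters the computation between sampling times. The look-ahead in step 5 therefore reproduces the actual inputs and decisions exactly. It terminates because every window begins with a sample.

Finally, window $k$ has $\Lambda\le ck\log(2+M/\varepsilon)$, and it meets $[0,T-1]$ only if $2^k\le T+1$. Summing the bounds of Lemma 5 and using $k^4\le c\,2^{k\kappa/2}$ gives (17). ∎

**Corollary 1.** Under the assumptions of Theorem 1, every trajectory of the self-triggered loop is also a trajectory of the loop in which the same controller receives a measurement at every step, with noise at most $K\varepsilon$. Any property guaranteed for all trajectories of the latter loop, such as practical stability or constraint satisfaction, therefore holds with the sample count (17).

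*Proof.* Regard $\hat y_t-y_t$ as the measurement noise and apply (3). ∎

## IV. A Lower Bound for Self-triggered Control

We now show that the exponent $1/2$ cannot be lowered. A plant may contain a weak resonance at any one of about $\sqrt T$ frequencies. A reference of length $T$ can excite a fixed fraction of them, while one sample can rule out only a bounded number.

Fix $K\ge1$ and $\varepsilon>0$ with $\delta:=K\varepsilon\le1/40$. For integers $N\ge0$ and $T\ge1$, set

$$\alpha=20\delta,\qquad H=\big\lceil900K^{3/2}\sqrt{N+T}\,\big\rceil,\qquad r=1-1/H.$$

For $l\in[0,H-1]$, let $\omega_l=2\pi l/H$ and $z_l=r\exp(\mathrm i\omega_l)$. Define the single-input plant $\Sigma_l$ by

$$X^l_{t+1}=z_lX_t^l+u_t,\qquad g_t^l=\frac\alpha H\operatorname{Re}X_t^l,\qquad y_t=u_{t-1}+g_t^l. \tag{18}$$

Let $\Sigma_*$ be the unit delay $y_t=u_{t-1}$. All plants start at rest. With $a_l=(1-z_lw)(1-\bar z_lw)$, we have

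$$a_l\,g^l=\frac\alpha H\,w\,(1-rw\cos\omega_l)\,u. \tag{19}$$

Thus all these plants are strictly stable and belong to $\mathcal M(3,3)$.

The scheme is allowed to know this family. It first performs an experiment of length $N$, choosing admissible inputs adaptively and receiving all $N$ noisy outputs. The plant is then returned to rest, and an entire reference $y^{\rm r}_1,\dots,y^{\rm r}_T$ with $|y^{\rm r}_t|\le1/2$ is disclosed. Online, the scheme chooses admissible inputs and sampling times as arbitrary deterministic functions of the information it has received.

**Theorem 2.** Suppose such a scheme guarantees $|y_t-y_t^{\rm r}|\le K\varepsilon$ on $[1,T]$ for every plant in the family, every such reference, and all noise bounded by $\varepsilon$. Then there is a reference for which, on $\Sigma_*$ with zero noise, it takes at least

$$\frac1{1200K^2}\Big\lfloor\frac T{3H}\Big\rfloor \tag{20}$$

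online samples in $[0,T]$. The same bound holds for a scheme that is given an admissible input instead of a reference and must predict $y_t$ to within $K\varepsilon$ on $[1,T]$. For fixed $K$ and $N\le T$, the bound is $\Omega(\sqrt T)$.

*Proof.* *Part a: What one sample reveals.* We have $X_t^l=\sum_{j<t}z_l^ju_{t-1-j}$. Group the terms by $j$ modulo $H$ and apply Parseval's identity. For every admissible input, this gives

$$\sum_{l=0}^{H-1}|X_t^l|^2\le\frac{H^2}{(1-r^H)^2}\le3H^2. \tag{21}$$

Say that time $t$ *exposes* $l$ if $|g_t^l|>\varepsilon$. By (21), one time exposes at most $3\alpha^2/\varepsilon^2=1200K^2$ indices.

*Part b: The offline experiment.* Run the experiment on $\Sigma_*$ with zero noise, and let $h=\lceil H/(40K)\rceil$. Suppose that $t$ exposes $l$, and put $t'=h\lfloor t/h\rfloor$.

By (18), $|X_t^l|\le|X_{t'}^l|+h-1$. Hence $(\alpha/H)|X_{t'}^l|>\varepsilon/2$, and in particular $t'>0$. By (21), this inequality holds for at most $4800K^2$ indices at each $t'$. The whole experiment therefore exposes at most

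$$4800K^2\frac Nh\le\frac{192000K^3N}H<\frac H2$$

indices.

*Part c: The reference.* Let $N_b=\lfloor T/(3H)\rfloor$, which is at most $H/2$. Choose distinct indices $l_1,\dots,l_{N_b}$ that were not exposed offline. With $\tau_i=3Hi$, define

$$y^{\rm r}_{\tau_i-j}=\tfrac12\cos(\omega_{l_i}j),\qquad i\in[1,N_b],\quad j\in[0,3H-1],$$

and set the remaining reference values to zero. Run the scheme online on $\Sigma_*$ with zero noise. Its guarantee forces $|u_{t-1}-y_t^{\rm r}|\le\delta$.

For any $\omega$,

$$\sum_{j\ge0}r^j\cos^2(\omega j)=\frac H2+\frac12\operatorname{Re}\frac1{1-r\exp(2\mathrm i\omega)}\ge\frac H2.$$

Using $r^{3H}\le\exp(-3)$ and $\delta\le1/40$, we obtain

$$\operatorname{Re}X_{\tau_i}^{l_i}\ge\frac H4-\delta H-\frac32r^{3H}H>\frac H{10}.$$

Thus $g_{\tau_i}^{l_i}>2\delta$.

Suppose that no online sampling time exposes $l_i$. Then $\Sigma_{l_i}$, with noise $-g_t^{l_i}$ at the measured times, produces exactly the same offline and online data as $\Sigma_*$. The scheme applies the same inputs to both plants. Their outputs at $\tau_i$ differ by more than $2\delta$, so they cannot both be within $\delta$ of the reference.

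Every $l_i$ must therefore be exposed by an online sample, and Part a gives (20). For prediction, prescribe $u_{t-1}=y_t^{\rm r}$ and use the same pairs of indistinguishable plants. ∎

For $n\ge3$, Theorems 1 and 2 together identify $1/2$ as the infimum of the exponents achievable with a factor $K$ in (3) that is independent of time and noise level. The hard plants have damping of order $1/\sqrt T$. The lower bound thus relies on the absence of a known stability margin, although the samples are counted on the unit delay.

*Remark 2* (*Novelty*). Triggering on a trajectory predicted from data is the idea of [7], which also permits unstable plants. The designs in [5]–[7] give sufficient conditions without a matching lower bound. Optimal schedules for known models are studied in [12], and prediction errors for noisy trajectory libraries in [13]. Regret bounds for online prediction of linear systems [14], [15] observe every output and concern cumulative error.

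In worst-case identification [16]–[18], the experimenter chooses the input. The obstruction in Theorem 2 is close in spirit to the quadratic bound of [17] for finite impulse responses. The requirement to predict accurately or request a sample is the "knows what it knows" protocol [19]. For general linear families, online selection amplifies worst-case errors by roughly the square root of the dimension [10]. Treating a long impulse response as a free vector would therefore not give a constant $K$. The new ingredient that achieves this is the decomposition in Lemma 3, with the resulting bound in Lemma 4.

## V. Examples

The constants above are too large for a meaningful simulation, so the examples are analytical.

### A. Tracking with a hidden resonance

We show that the control problem in Theorem 2 can be solved with nearly the number of samples in (20). Let $K_0$ be the constant of Theorem 1 for $(n,m)=(3,1)$ and a given $\kappa$. Suppose that $K\ge900K_0$ and $K\varepsilon\le1/40$.

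At time $t$, let the controller choose a member of the family whose outputs agree with $\hat y_0,\dots,\hat y_{t-1}$ to within $K_0\varepsilon$. If it chooses $\Sigma_l$, it applies

$$u_t=y^{\rm r}_{t+1}-\frac\alpha H\operatorname{Re}(z_lX_t^l).$$

If it chooses $\Sigma_*$, or if no member agrees, it applies $u_t=y_{t+1}^{\rm r}$. Since $|X_t^l|\le H$ and $\alpha\le1/2$, these inputs are admissible. Under Algorithm 1, the true plant always agrees.

Let $e$ be the difference between the true and chosen responses. Then $|e_s|\le2K_0\varepsilon$ for $s<t$. Multiplying $e$ by the two denominators and using (19) with $\|a_l\|_1\le4$ gives

$$|e_s|\le15\max_{1\le j\le4}|e_{s-j}|+\frac{16\alpha}H\qquad\text{for all }s.$$

Applying this at $s=t$ and $s=t+1$ yields

$$|y_{t+1}-y_{t+1}^{\rm r}|\le|e_{t+1}|+\frac\alpha H\le450K_0\varepsilon+\frac{257\alpha}H\le K\varepsilon.$$

For fixed $\varepsilon$, the tracking requirement is therefore met with $O(T^{1/2+\kappa})$ samples and no offline data. By Theorem 2, it requires $\Omega(\sqrt T)$ samples even with $T$ offline measurements.

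### B. The role of the setting

Consider scalar-output prediction over $T$ steps. Each of the following changes alters the answer.

*1) A schedule fixed in advance.* Suppose that $M>K\varepsilon$ and that time $t$ is not sampled. With a unit pulse at $t$ as the input, the plants $y=Mu$ and $y=-Mu$ give identical samples. So (3) fails, and a fixed schedule without offline data must contain all $T$ times.

*2) A sensor that stays awake.* The halving algorithm [20] needs only $O(\log T)$ transmissions for fixed $M/\varepsilon$. Take a net of $\mathcal M(n,M)$ with accuracy $\varepsilon$, as in Lemma 1, and predict the median real part of the surviving responses. Transmit when the measurement differs from this prediction by more than $2\varepsilon$, and then discard all models more than $2\varepsilon$ from the measurement. Each transmission removes at least half of the survivors but retains the true plant's neighbor. Using the measurement itself at transmission times, the error is at most $3\varepsilon$. Event-triggering thus needs exponentially fewer transmissions than self-triggering in this problem.

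*3) Exact measurements.* If $\varepsilon=0$, then for $t>n$ the output is a fixed linear function of $(y_{t-n},\dots,y_{t-1},u_{t-n},\dots,u_t)$. Sample the first $n+1$ outputs. Afterwards, sample only when this vector leaves the span of its earlier values at times after $n$. At most $2n+1+m(n+1)$ samples give exact prediction forever.

*4) An unstable mode.* Suppose that the class contains all small multiples of the free response $\lambda^t$, with $\lambda>1$. Zero measurements up to a large time $t_\ell$ are consistent with $\pm\varepsilon\lambda^{t-t_\ell}$. Hence (3) forces $t_{\ell+1}-t_\ell\le1+\log K/\log\lambda$, and the number of samples is linear in $T$.

## VI. Conclusions

We determined the growth exponent of the number of samples needed for guaranteed self-triggered prediction of unknown marginally stable systems, with bounded order, coefficients, inputs, and measurement noise. For every $\kappa>0$, $O(T^{1/2+\kappa})$ samples keep the error within a constant multiple of the noise level. The guarantee transfers to any controller that tolerates this error. For small noise and order at least three, $\Omega(\sqrt T)$ samples are necessary, even for tracking after an offline experiment as long as the task.

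The factor $K$ in our proof grows rapidly with $n$ and $1/\kappa$. The triggering rule enumerates a set of models whose size is polynomial in $T$, with a degree that grows with $n$ and $m$. Whether $T^\kappa$ can be replaced by a logarithmic factor, and whether an efficient mechanism attains the same exponent, remain open.
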